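\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\defn}{\textit}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\ind}{\mathop\mathrm{ind}}
\newcommand{\diag}{\mathop\mathrm{diag}}
\newcommand{\mat}{\mathbf}
\newcommand{\av}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Recovering the motifs of a regular network from its spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing gives the spectral density of a network assembled from finite motifs on a locally tree-like factor graph. We ask whether the calculation can be reversed for regular networks, those in which all nodes play the same roles in the same kinds of motif. We show that the density depends on a motif only through its weighted cycle matroid, so that motifs with different shapes, and even different spectra, can give identical densities. Among regular networks whose motifs have no cut nodes and have algebraically independent edge weights, this is the only ambiguity. Among those built from unweighted vertex-transitive or, more generally, walk-regular motifs, the density determines the spectra of all the motifs and how often each spectrum occurs, however many motifs there are. The proof of this last result relies on the classification of finite simple groups.
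\end{abstract}

\maketitle

\section{Introduction}
The spectral density of a network is the distribution of the eigenvalues of its adjacency matrix. Its moments count closed walks, so it is sensitive to short loops. Newman~\cite{Newman19} showed how to calculate it by message passing when the loops are confined to finite subgraphs, or \defn{motifs}, joined in a tree-like pattern. He solved the equations exactly for the network in which each node lies in one single edge and one triangle, and found a spectrum quite unlike that of a network without loops. This suggests a converse question. If we are given only the spectrum, can we say what the motifs were?

The forward problem is well understood. Message passing has been applied to Husimi graphs~\cite{MNB11} and extended to overlapping loops~\cite{CN19}. When the motifs are vertex-transitive and all nodes are alike, the network is locally a free product of graphs, and its density is the free convolution of the spectra of the motifs~\cite{Voiculescu86,Woess86,CS86}. The algebraic curves on which such Green functions live were studied by Aomoto and Kato~\cite{AK88} and recently by Watanabe~\cite{Watanabe26}. For the universal cover of a generically weighted graph with at least two independent loops, Watanabe finds the eigenvalues of all signings of the graph as poles on unphysical sheets.

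Much less is known in the other direction. A finitely supported measure is not a nontrivial free convolution~\cite{BW08}, but this does not say whether a convolution of such measures determines its factors. For infinite Cayley graphs the spectrum, as a set, does not determine even the large-scale geometry~\cite{DG18,GNP20}. We know of no published result that recovers a general collection of motifs from the density.

In this paper we study the question for regular networks. We first find a property of the motifs that the spectrum cannot see, namely the way in which two parts of a motif are attached across a pair of nodes. We then solve the inverse problem in two opposite cases: motifs of any shape with generic weights, and unweighted motifs that look the same from every node. In both cases the information is found by continuing the messages analytically away from their physical solution.

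\section{Regular networks}
A motif is a finite connected simple graph with at least two nodes and a positive weight on each edge. It is \defn{unweighted} if all weights are~1. A \defn{role} is an orbit of its nodes under weight-preserving automorphisms~\cite{KN10}.

We consider networks made of copies of motifs from a finite list $M_1,\ldots,M_k$. As in~\cite{Newman19}, the factor graph, which joins each copy to its nodes, is assumed to be locally tree-like, and $\rho$ denotes the spectral density in the limit of large size, including any delta functions. Let $c_i>0$ be the number of copies of~$M_i$ per node, which we call its \defn{frequency}. The network is \defn{regular} if every node plays each role~$O$ of each~$M_i$ exactly $c_i|O|$ times. Frequencies are therefore rational. With one edge and one triangle at each node they are $\frac12$ and~$\frac13$.

Two motifs are \defn{equivalent} if there is a weight-preserving bijection between their edges under which loops, meaning simple cycles, correspond to loops. In other words, they have the same weighted cycle matroid.

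\begin{theorem}
\label{thm:twist}
Two regular networks have the same spectral density if their motifs can be paired off so that paired motifs are equivalent and have equal frequencies.
\end{theorem}

A motif with a cut node can be split there into smaller motifs without changing the network, so for a converse we exclude cut nodes. We call a list \defn{generic} if the weights of all the edges of $M_1,\ldots,M_k$ together are algebraically independent over~$\mathbb{Q}$. Almost every choice of weights is generic.

\begin{theorem}
\label{thm:generic}
Consider two regular networks whose motifs have no cut nodes. Suppose that the first list is generic, and that the second either is generic or contains no more edges than the first. If the spectral densities are equal, then the motifs can be paired off as in Theorem~\ref{thm:twist}.
\end{theorem}

No independence between the two lists is assumed.

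An unweighted motif is \defn{walk-regular} if the number of closed walks of each length is the same from every node~\cite{GM80}. Cliques, rings, and all other vertex-transitive or distance-regular graphs are examples.

\begin{theorem}
\label{thm:symmetric}
Two regular networks built from unweighted walk-regular motifs have the same spectral density if and only if, for every possible motif spectrum, the motifs with that spectrum have the same total frequency in both.
\end{theorem}

\section{Message passing}
\subsection{The contribution of a motif}
Let $1/u=\int\rho(x)\,\mathrm{d}x/(z-x)$. In a regular network the message~$\mu_v$ that a motif sends to its node~$v$ depends only on the type of the motif and the role of~$v$. The equations of~\cite{Newman19} then say that $z-u$ is the sum of the messages arriving at a node, and that
\begin{equation}
\mu_v = \sum_{\omega} a(\omega) \prod_{w\in\omega} \frac{1}{u+\mu_w}.
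\label{eq:mp}
\end{equation}
Here $\omega$ runs over the closed walks in the motif that visit $v$ only at their two ends, $a(\omega)$ is the product of the weights along~$\omega$, and $w$ runs over the intermediate nodes, with repetition.

When $u$ is taken as the independent variable, Eq.~\eqref{eq:mp} involves only one motif. It has a unique solution in power series in~$1/u$ without constant term, found by iteration. The coefficients are integer polynomials in the edge weights~$a_e$, so they make sense for weights of any sign. In the variables $1/(u+\mu_v)$ the equations are rational, with identity Jacobian at $1/u=0$. Hence the series converge for large~$u$ and are algebraic over the field generated by $u$ and the weights.

Let the motif~$M$ have $N$ nodes and adjacency matrix~$\mat{A}$, and put $\mat{D}=\diag(u+\mu_v)$. Summing the walks by a matrix inverse, as in~\cite{CN19}, turns Eq.~\eqref{eq:mp} into
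\begin{equation}
\bigl[(\mat{D}-\mat{A})^{-1}\bigr]_{vv} = \frac1u
\qquad\mbox{for all $v$.}
\label{eq:diag}
\end{equation}
Defining $t_M(u)=\sum_v\mu_v=\Tr\mat{D}-Nu$, we have
\begin{equation}
z = u + t(u), \qquad t(u) = \sum_i c_i\,t_{M_i}(u).
\label{eq:sum}
\end{equation}
Since $\rho$ has bounded support, $\rho$ and $t$ determine each other. The first terms of the iteration give
\begin{align}
t_M(u) &= \frac2u\sum_e a_e^2 + \frac{6}{u^2}\sum_\triangle a(\triangle)
\nonumber\\
&\quad{} + \frac{1}{u^3}\Bigl[8\sum_\square a(\square)-2\sum_e a_e^4\Bigr]
 + \ldots,
\label{eq:series}
\end{align}
where $\triangle$ and $\square$ run over loops of lengths three and four.

\subsection{Twisting a motif}
Suppose first that $M$ consists of two pieces sharing one node~$p$. Solve Eq.~\eqref{eq:mp} in each piece separately and add the two messages at~$p$. Eliminating the other nodes of one piece by a Schur complement removes exactly that piece's message from~$D_{pp}$. So Eq.~\eqref{eq:diag} holds in~$M$, and $t_M$ is the sum of the functions of the two pieces.

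Now suppose that the pieces share two nodes $p$ and~$q$. A \defn{twist} detaches the second piece and reattaches it with $p$ and $q$ exchanged. For $i=1,2$, let $\mat{R}_i$ be the inverse of the restriction of $\mat{D}-\mat{A}$ to the unshared nodes of piece~$i$. Let $\mat{B}_i$ be the two-column matrix of weights from these nodes to $p$ and~$q$, and put $\mat{S}_i=\mat{B}_i^T\mat{R}_i\mat{B}_i$. The restriction of $(\mat{D}-\mat{A})^{-1}$ to $\{p,q\}$ is
\begin{equation}
\mat{Q} = \biggl[\begin{pmatrix} D_{pp} & -A_{pq}\\ -A_{pq} & D_{qq}\end{pmatrix}
 -\mat{S}_1-\mat{S}_2\biggr]^{-1},
\end{equation}
and its restriction to the unshared nodes of piece~$i$ is
\begin{equation}
\mat{R}_i+\mat{R}_i\mat{B}_i\mat{Q}\mat{B}_i^T\mat{R}_i.
\label{eq:interior}
\end{equation}
By Eq.~\eqref{eq:diag} the symmetric matrix~$\mat{Q}$ has equal diagonal elements. Thus $\mat{J}\mat{Q}\mat{J}=\mat{Q}$, where $\mat{J}$ exchanges $p$ and~$q$.

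The twist replaces $\mat{B}_2$ by $\mat{B}_2\mat{J}$. It therefore replaces $\mat{S}_2$ by $\mat{J}\mat{S}_2\mat{J}=\mat{S}_2+\diag(\delta,-\delta)$ for some $\delta=\mathrm{O}(1/u)$. If we add $\delta$ to $D_{pp}$ and subtract it from~$D_{qq}$, then $\mat{Q}$ and both matrices~\eqref{eq:interior} are unchanged. We have thus solved Eq.~\eqref{eq:diag} for the twisted motif without changing $\Tr\mat{D}$, so twists preserve~$t_M$.

Whitney's theorem~\cite{Whitney33} says that any bijection of edges under which loops correspond is produced by a sequence of twists, splittings at cut nodes, and the reverse joinings. Equivalent motifs consequently have the same~$t_M$, and Theorem~\ref{thm:twist} follows from Eq.~\eqref{eq:sum}.

\section{Generic motifs}
\subsection{Continuation to $u=0$}
By a \defn{branch} of~$t$ we mean a root, in the field of Puiseux series at $u=0$, of the minimal polynomial of $t$ over~$\mathbb{C}(u)$. The branches are determined by~$\rho$. Because that field is algebraically closed, each branch comes from Puiseux series solutions~$\mat{D}$ of Eq.~\eqref{eq:diag}, one for each motif.

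Put $\Delta=\det(\mat{D}-\mat{A})$ and let $\kappa$ be its order in~$u$. For any derivation~$\partial$, Jacobi's formula and Eq.~\eqref{eq:diag} give
\begin{equation}
\frac{\partial\Delta}{\Delta} = \frac{\partial\Tr\mat{D}}{u}
 - \Tr\bigl[(\mat{D}-\mat{A})^{-1}\partial\mat{A}\bigr].
\label{eq:jacobi}
\end{equation}
Taking $\partial=\mathrm{d}/\mathrm{d}u$ shows that $\Tr\mat{D}=\mathrm{const}+\kappa u+\mathrm{o}(u)$. Every branch of~$t$ therefore has a finite value at $u=0$ and a finite slope, equal to $\sum_i c_i(\kappa_i-N_i)$.

Assign a sign $s_v=\pm1$ to each node of each motif in the list. For an edge $e=vw$ of~$M_i$ write $\chi_e(s)=s_vs_w$ and $b_e=c_ia_e$, and define
\begin{equation}
f(s) = 2\sum_e b_e\chi_e(s).
\end{equation}
Up to sign, the values of $f$ are the energy levels of an Ising model on the motifs. The following lemma shows that they can be read from~$\rho$. It is analogous to Watanabe's results on Perron and signed poles~\cite{Watanabe26}, although the equations and the quantities recovered are different.

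\begin{lemma}
\label{lem:ising}
For a generic list, the values at $u=0$ of the branches of least slope are exactly the numbers~$f(s)$.
\end{lemma}

To prove this, first take any branch. Since the weights are algebraically independent, $\partial/\partial a_e$ extends to a derivation~$\partial$ of~$\mathbb{C}$, which we apply to the coefficients of our series. For $e=vw$, Eq.~\eqref{eq:jacobi} becomes
\begin{equation}
2u\bigl[(\mat{D}-\mat{A})^{-1}\bigr]_{vw}
 = \partial\Tr\mat{D}-u\,\partial\Delta/\Delta,
\end{equation}
and the right-hand side has no negative powers of~$u$. Multiplying $\mat{D}-\mat{A}$ by its inverse gives
\begin{equation}
D_{vv} = u+\sum_w A_{vw}\,u\bigl[(\mat{D}-\mat{A})^{-1}\bigr]_{wv},
\label{eq:bounded}
\end{equation}
so $\mat{D}$ has a finite value~$\mat{D}_0$ at $u=0$.

All diagonal elements of the adjugate of $\mat{D}-\mat{A}$ equal~$\Delta/u$, and hence $\kappa\ge1$. If $\kappa=1$, then $\mat{D}_0-\mat{A}$ is singular and its adjugate has equal nonzero diagonal elements. The adjugate is symmetric and of rank one, so it is a multiple of $ss^T$ for some vector of signs~$s$. Then $\mat{D}_0s=\mat{A}s$ and $\Tr\mat{D}_0=s^T\mat{A}s$. Thus every slope is at least $-\sum_ic_i(N_i-1)$, and a branch that attains this bound has one of the values~$f(s)$.

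It remains to show that all these values occur. For real $u>0$ consider
\begin{equation}
\Tr\mat{D}-u\log\det(\mat{D}-\mat{A})
\end{equation}
on the diagonal matrices for which $\mat{D}-\mat{A}$ is positive definite. This function has positive definite Hessian and diverges at the boundary and at infinity. Its unique critical point solves Eq.~\eqref{eq:diag}, is analytic in~$u$, and agrees with our series for large~$u$. Letting $u\to0$ defines a branch.

On this branch $(\mat{D}-\mat{A})^{-1}$ is positive definite, so its elements are at most $1/u$ in magnitude and $\mat{D}$ is bounded by Eq.~\eqref{eq:bounded}. The limit $\mat{D}_0-\mat{A}$ is singular and positive semidefinite. By the Perron--Frobenius theorem its kernel is spanned by one positive vector, so its adjugate has nonzero diagonal. Hence $\kappa=1$ and all signs are~$+1$ in every motif. This branch has the least slope and the value~$2\sum_eb_e$.

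Finally, for any~$s$ there is a field automorphism of~$\mathbb{C}$ that sends each $a_e$ to~$\chi_e(s)a_e$. It fixes the weight of every closed walk, and therefore fixes the series~$t$ and its minimal polynomial. So it permutes the branches. It takes the branch just found to one with the same rational slope and the value~$f(s)$. This proves the lemma.

\subsection{Reconstruction}
We now prove Theorem~\ref{thm:generic}, using primes for the second list. The form of the theorem follows a result of Gortler, Theran, and Thurston on generic unlabeled distances~\cite{GTT19}, which also uses Whitney's theorem.

Let $\mathcal{S}$ be the group of sign assignments modulo reversal of whole motifs. The $\chi_e$ are distinct characters of~$\mathcal{S}$, so the $a_e$ are rational combinations of the~$f(s)$. These are values of branches of $t=t'$ and hence are algebraic over the field generated by the weights of the second list. If that list has no more edges than the first, it must therefore be generic too.

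By Lemma~\ref{lem:ising}, $f$ and $f'$ have the same range. Both are injective by genericity, so there is a bijection $\pi:\mathcal{S}'\to\mathcal{S}$ with
\begin{equation}
\sum_e b_e\,\chi_e\circ\pi = \sum_{e'} b'_{e'}\chi_{e'}.
\end{equation}
The functions $\chi_e\circ\pi$ have rational Fourier coefficients, and the $b_e$ are linearly independent over~$\mathbb{Q}$. Comparing coefficients gives
\begin{equation}
\chi_e\circ\pi = \sum_{e'} L_{e'e}\chi_{e'}, \qquad b'=\mat{L}b,
\label{eq:fourier}
\end{equation}
for a rational matrix~$\mat{L}$. Its columns are orthonormal because the functions $\chi_e\circ\pi$ are.

For $e'=vw$, the element $L_{e'e}$ is the average of $s_vs_w\,(\chi_e\circ\pi)$ over the four values of $(s_v,s_w)$ with the other signs fixed. It is therefore a multiple of~$\frac12$. So the nonzero elements of a column are either a single~$\pm1$ or four equal to~$\pm\frac12$. In the second case the four terms in Eq.~\eqref{eq:fourier} always sum to~$\pm1$, so their product is always~$-\frac1{16}$. The four edges then form a loop, and the product of the four coefficients is~$-\frac1{16}$.

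With $b'=\mat{L}b$, the equation $t=t'$ is a sequence of polynomial identities over~$\mathbb{Q}$ that hold at a generic point, and so for all~$b$. Set one weight $a_e$ to~1 and the rest to zero. Let $c$ be the frequency of its motif, and $c'$ that of the motif containing the edge or loop in column~$e$. The first term of Eq.~\eqref{eq:series} gives $2c=2c^2/c'$, so $c'=c$. For a loop, the term in $u^{-3}$ would give $-2c=-c$, which is false.

Thus each column has one nonzero element. As $b$ and $b'$ are positive, $\mat{L}$ is a permutation matrix, and the corresponding bijection of edges preserves frequencies and weights. Loops are the minimal nonempty sets of edges whose characters have product~1, so by Eq.~\eqref{eq:fourier} loops correspond to loops. In the absence of cut nodes, two distinct edges belong to the same motif exactly when they lie on a common loop. The bijection therefore pairs off the motifs, which proves Theorem~\ref{thm:generic}.

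\section{Symmetric motifs}
For unweighted motifs there are no weights to vary, and we must rule out coincidences by other means. We convert a coincidence into a relation among subgroups of a finite group. We then show, by one arithmetic and one group-theoretic argument, that too few subgroups are available.

\subsection{Monodromy}
Let $M$ be walk-regular, of degree~$d$, with $n\ge2$ distinct eigenvalues~$\lambda_j$ of multiplicities~$Nm_j$. Define $F$ by
\begin{equation}
\frac{1}{F(z)} = \sum_{j=1}^n\frac{m_j}{z-\lambda_j}.
\end{equation}
This is a rational function of degree~$n$ with rational coefficients, and $F(z)=z+\mathrm{O}(1/z)$. The top eigenvalue~$d$ is simple, so it has the smallest mass, namely~$1/N$. Hence $F$ determines the spectrum with its multiplicities.

Let $K$ be the inverse of $F$ near infinity. Walk-regularity says that every diagonal element of $(z\mat{I}-\mat{A})^{-1}$ is $1/F(z)$. So $\mat{D}=K(u)\mat{I}$ solves Eq.~\eqref{eq:diag} and $t_M=N(K-u)$. Equation~\eqref{eq:sum} is now the addition formula for free convolution~\cite{Voiculescu86}. This gives the easy direction of Theorem~\ref{thm:symmetric}. For the other we must show that there is no relation
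\begin{equation}
\sum_i \beta_i\,[K_i(u)-u] = 0
\label{eq:relation}
\end{equation}
with distinct~$F_i$ and nonzero~$\beta_i$. Suppose there is one.

The imaginary part of $F_i(z)$ has the sign of that of~$z$. Thus $F_i$ wraps the circle $\mathbb{R}\cup\{\infty\}$ around itself $n_i$ times without branching, and has $n_i-1$ critical points, with multiplicity, in the upper half-plane. Consider closed paths from $u=\infty$ in the closed upper half-plane that avoid all critical values. They permute each set $F_i^{-1}(\infty)$ transitively. Let $\Gamma$ be the finite group that they induce on the disjoint union of these sets, and $H_i$ the stabilizer of the point~$\infty$ in the $i$th set.

The path along the real axis gives an element~$\sigma$ that acts on $\Gamma/H_i$ as an $n_i$-cycle. It is the product of generators~$\gamma_j$, one for each critical value, and on $\Gamma/H_i$ we have
\begin{equation}
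\sum_j\ind\gamma_j = n_i-1.
\label{eq:index}
\end{equation}
Here the \defn{index} of a permutation is the number of points minus the number of cycles.

Continuation along a path representing $\gamma\in\Gamma$ returns $K_i$ to itself if $\gamma\in H_i$, and otherwise makes it bounded at infinity. Continuing Eq.~\eqref{eq:relation}, dividing by~$u$, and letting $u\to\infty$, we get a relation among indicator functions:
\begin{equation}
\sum_i\beta_i\,1_{H_i}(\gamma) = \sum_i\beta_i
\qquad\mbox{for all $\gamma\in\Gamma$.}
\label{eq:subgroups}
\end{equation}

If $\gamma H_i\gamma^{-1}=H_j$, then the two coverings of the half-plane are isomorphic. This means that $F_j=F_i\circ\phi$ for a M\"obius map~$\phi$ of the upper half-plane with $\phi(\infty)=\gamma(\infty)$. A map~$\phi$ that fixes $\infty$ must be the identity, because $F=z+\mathrm{O}(1/z)$. In particular the $H_i$ are distinct.

\subsection{Arithmetic of the eigenvalues}
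\begin{lemma}
\label{lem:mobius}
Let $F$ and $\tilde F$ belong to unweighted walk-regular motifs with $n\ge3$ distinct eigenvalues. If $\tilde F=F\circ\phi$ for a M\"obius map~$\phi$, then $\phi$ is the identity.
\end{lemma}

Any such $\phi$ preserves the upper half-plane. Suppose first that it has rational coefficients and is not the identity, so that
\begin{equation}
\phi(z)=a+\frac{C}{\tilde a-z}, \qquad C>0.
\end{equation}
Then $a$ is a zero of~$1/F$. By Cramer's rule it is an eigenvalue of the motif with one node deleted, so it is an integer. The same holds for~$\tilde a$. Put $x_j=\lambda_j-a$. Comparing poles and residues, we find that the second motif has eigenvalues and masses
\begin{equation}
\tilde\lambda_j=\tilde a-\frac{C}{x_j}, \qquad
\tilde m_j=\frac{Cm_j}{x_j^2}.
\label{eq:transfer}
\end{equation}
Writing $\av{\cdot}$ for the average with weights~$m_j$, we have
\begin{align}
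\av{x^{-1}}&=0, & \av{x^{-2}}&=1/C, \nonumber\\
\av{x}&=-a, & \av{x^2}&=a^2+d.
\label{eq:moments}
\end{align}
Since $\av{\lambda/x}=1$, the Cauchy--Schwarz inequality gives $C\le d$. Equality would make $\lambda x$ constant, which is impossible for $n\ge3$. So $C<d$.

Put $X=d-a$ and $\tilde X=\tilde d-\tilde a$. The largest $x_j$ is~$X$, and the negative $x_j$ closest to zero is $x_*=-C/\tilde X$. The first has the smallest~$m_j$ and the second has the smallest~$\tilde m_j$. By Eq.~\eqref{eq:transfer} this requires $|x_*|\ge X$, that is,
\begin{equation}
C\ge X\tilde X.
\label{eq:gap}
\end{equation}

Equation~\eqref{eq:transfer} also shows that each $x_j^2$ is rational. If $x_j$ were irrational, its conjugate $-x_j$ would occur as well. We would then have $X\ge|x_j|\ge|x_*|\ge X$, which is absurd. So all eigenvalues of both motifs are rational, hence integers. It follows that $C$ is an integer and that every $x_j$ divides it.

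Now consider $h(x)=(x+C)(x-1)^2/x^2$. It is nonnegative at every~$x_j$ and vanishes only at $1$ and~$-C$. From Eq.~\eqref{eq:moments},
\begin{align}
\ell &\equiv \av{h} = C-a-1, \\
\av{xh} &= X-1-\ell(C-\ell+1).
\end{align}
The integer $\ell$ is positive because $n\ge3$, and is at most $X-2$ because $C<d$. Thus $X\ge3$. By symmetry $\tilde X\ge3$, so Eq.~\eqref{eq:gap} gives $C\ge3X$. On the other hand, every divisor of $C$ other than $-C$ is at least $-C/2$, so $\av{xh}\ge-C\ell/2$. This rearranges to
\begin{equation}
\frac C2\le \ell-1+\frac{X-1}{\ell}\le X-1,
\end{equation}
a contradiction.

To remove the assumption of rationality, consider the M\"obius maps~$\psi$ with $F\circ\psi=F$. They form a finite group preserving the upper half-plane, and so a cyclic group of rotations, of order~$p$ say. In a suitable coordinate $z=z_0+z_1\cot\theta$, with $z_1>0$ and $0<\theta<\pi$, they shift $\theta$ by multiples of $\pi/p$ modulo~$\pi$. Along an orbit of eigenvalues the masses $1/F'(\lambda)$ are proportional to $|\mathrm{d}z/\mathrm{d}\theta|=z_1/\sin^2\theta$. The top eigenvalue has $0<\theta<\pi/p$. If $p\ge3$ then $\sin(\theta+\pi/p)>\sin\theta$, and its mass is not the smallest. Hence $p\le2$.

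If $p=2$, the one nontrivial~$\psi$ is fixed by all automorphisms of~$\mathbb{C}$. It then has rational coefficients, which we have excluded. So $p=1$. The map $\phi$ in the lemma is therefore unique, and hence rational for the same reason. This proves the lemma.

It follows that those $H_i$ with $n_i\ge3$ are pairwise nonconjugate, and that each is its own normalizer.

\subsection{Counting subgroups}
Let $\Gamma$ be any finite group with a distinguished element~$\sigma$. Call a subgroup~$H$ \defn{polynomial of degree~$n$} if $\sigma$ acts on $\Gamma/H$ as an $n$-cycle, where $n=[\Gamma:H]\ge2$, and factors there into generators~$\gamma_j$ of the induced group with indices summing to $n-1$. By Eq.~\eqref{eq:index} the $H_i$ are of this kind.

By Riemann's existence theorem, such an action is the monodromy of a complex polynomial, with $\sigma$ the circuit around infinity. Intermediate groups $H<\Gamma_0\le\Gamma$ correspond to its right composition factors, and $H$ is again polynomial in $\Gamma_0$, with distinguished element~$\sigma^{[\Gamma:\Gamma_0]}$. A system of blocks of imprimitivity of size~$m$ in $\Gamma/H$ must consist of the orbits of~$\sigma^{n/m}$. A \defn{minimal} block is one that is minimal among those with more than one point; it may be all of~$\Gamma/H$.

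On functions on $\Gamma/H$ the element $\sigma$ has distinct eigenvalues, so this representation of~$\Gamma$ is multiplicity free. The eigenfunction~$\zeta$ with eigenvalue $\mathrm{e}^{2\pi\mathrm{i}/n}$ maps $\Gamma/H$ injectively into the unit circle. Let $W(H)$ be the irreducible constituent that contains it. By Frobenius reciprocity, $H$ fixes a unique vector~$v_H$ in $W(H)$ up to scale, namely the projection of the indicator of the base point. Because $\zeta$ is injective, the stabilizer of $v_H$ is exactly~$H$.

\begin{lemma}
\label{lem:classes}
For given $n$ and $W$, the self-normalizing polynomial subgroups $H$ of degree~$n$ with $W(H)\cong W$ form at most two conjugacy classes.
\end{lemma}

Constituents of this kind are central to the solution of the polynomial moment problem~\cite{PM09}. Our use of normal subgroups acting on blocks follows work on the monodromy of composite polynomials~\cite{KNR24,BKN26}. We need three published facts, of which the first two depend on the classification of finite simple groups.
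\begin{enumerate}
\item[(a)] A primitive group of degree~$m$ containing an $m$-cycle is a subgroup of $\mathrm{AGL}_1(m)$ with $m$ prime, or is $S_4$ with $m=4$, or has a unique minimal normal subgroup, which is nonabelian simple and 2-transitive~\cite{Jones02}.
\item[(b)] A nonabelian finite simple group has at most two inequivalent 2-transitive actions of any given degree~\cite{Cameron81}.
\item[(c)] If a polynomial of degree $mm'$ has right composition factors of coprime degrees $m,m'>1$, then either one of these factors has cyclic monodromy or both have dihedral monodromy. This follows from Ritt's second theorem~\cite{Ritt22}.
\end{enumerate}

Let $\mathcal{H}$ be the set of subgroups in the lemma. We argue by induction on~$n$. All the actions on $\Gamma/H$ have the same kernel as~$W$, so we may assume that they are faithful. Then $\sigma$ has order~$n$, and no nontrivial normal subgroup fixes a nonzero vector of~$W$. There are no blocks of size two, because a subgroup of index two is normal.

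\textit{Step 1: a reduction.} Suppose $W$ is a direct sum of $r\ge2$ nonzero subspaces permuted by~$\Gamma$, and that each $v_H$ lies in one of them. They are permuted transitively. After conjugation every $v_H$ lies in the same subspace~$W_0$, and every $H$ lies in its stabilizer~$\Gamma_0$. We have $H\ne\Gamma_0$ because $r\le\dim W<n$.

The space $W_0$ is irreducible for~$\Gamma_0$. Since $\sigma$ permutes the subspaces cyclically, $\sigma^r$ has the same eigenvalues on each, including $\mathrm{e}^{2\pi\mathrm{i}r/n}$. So $W_0$ is the constituent attached to each $H$ in~$\Gamma_0$, and the lemma follows by induction. We may therefore assume that no such decomposition exists.

\textit{Step 2: normalizers.} Let $T$ be normal in~$\Gamma$ and let $H\in\mathcal{H}$. Suppose that $T$ is nonabelian simple and 2-transitive on its orbits in~$\Gamma/H$, or is $S_4$ acting naturally on each orbit. We claim that $H$ equals the normalizer~$\Gamma_2$ of $T\cap H$ in~$\Gamma$.

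Put $\Gamma_1=TH$. The group $T\cap H$ is self-normalizing in~$T$, so $\Gamma_1\cap\Gamma_2=H$. The corresponding blocks, of sizes $m=[\Gamma_1:H]$ and $m'=[\Gamma_2:H]$, meet in one point. As they are orbits of powers of~$\sigma$, their sizes are coprime. Also $[T\Gamma_2:H]=mm'$. If $m'>1$ we can apply (c) to the polynomial belonging to $T\Gamma_2/H$. The factor of degree~$m$ has neither cyclic nor dihedral monodromy, so the other factor has cyclic monodromy. Then $H$ is normal in~$\Gamma_2$, a contradiction.

\textit{Step 3: solvable blocks.} Suppose that some member of $\mathcal{H}$ has a minimal block, of size~$m$, of one of the first two types in~(a). Let $p$ be the prime dividing~$m$. Every conjugate of $\sigma^{n/p}$ acts on each of these blocks as a translation of $\mathbb{F}_p$ or~$\mathbb{F}_2^2$. These conjugates therefore generate an elementary abelian normal subgroup~$E$.

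For any $H\in\mathcal{H}$, an orbit of $E$ in $\Gamma/H$ is a block of size~$p^j$ with $j\ge1$. The group induced on it lies in $\mathrm{AGL}_j(p)\subset\mathrm{GL}_{j+1}(p)$ and contains a $p^j$-cycle. A unipotent matrix of size $j+1$ can have order $p^j$ only if $p^{j-1}\le j$. So the block has size $p$ or~4, and size~2 is excluded. Thus every member of $\mathcal{H}$ has minimal blocks of the same size~$m$ and the same type.

Let $T$ be the normal closure of $\sigma^{n/m}$. It acts on each of these blocks as the cyclic group~$C_p$ or as~$S_4$. For both groups the nontrivial constituents of the permutation representation are faithful. Hence all constituents of the $T$-module generated by $v_H$ have the same kernel, the kernel of $T$ on the block containing the base point. Sort the $T$-constituents of $W$ by their kernels. By Step~1 there is only one kernel, and it must be trivial. So $T$ is $C_p$ or~$S_4$.

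If $T=S_4$, Step~2 shows that each $H$ is the normalizer of one of four conjugate subgroups~$S_3$, and there is one class.

If $T=C_p$, it is not central, since it would then normalize~$H$. Its automorphism group is abelian and $\sigma$ centralizes it, so at least two of the generators~$\gamma_j$ do not. Call them $\gamma$ and~$\gamma'$. The index of $\gamma_j$ is $p$ times its index on the set of blocks, plus the indices of its first-return maps, one for each cycle of blocks. The indices on the set of blocks sum to at least $n/p-1$, so the return maps contribute at most $p-1$ in all.

On a block that it preserves, $\gamma$ or $\gamma'$ is an affine map with one fixed point and index at least $(p-1)/2$. So $\gamma$ and $\gamma'$ have at most two fixed points between them. A permutation with $y$ fixed points has index at least $(n-y)/2$, with equality only if its square is trivial. Hence $\ind\gamma+\ind\gamma'\ge n-1$. Both are therefore involutions and the other generators are trivial, so $\Gamma$ is dihedral of order~$2n$. The members of $\mathcal{H}$ have order two and are self-normalizing. They are thus Sylow subgroups, and again there is one class.

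\textit{Step 4: nonsolvable blocks.} Otherwise take $H\in\mathcal{H}$ with minimal blocks, of size~$m$, of the third type in~(a). The subgroup preserving every block contains~$\sigma^{n/m}$, so it contains a minimal normal subgroup~$T$ of~$\Gamma$. The image of $T$ on a block is a nontrivial normal subgroup of the primitive group there and is a product of isomorphic simple groups. It must be the simple group in~(a). Thus $T=T_1\times\cdots\times T_r$, and exactly one factor moves each block, acting 2-transitively. It follows that $W=W_1\oplus\cdots\oplus W_r$, where only $T_i$ acts nontrivially on~$W_i$, and that every $T$-constituent of $W$ has dimension $m-1$.

Now take any $H'\in\mathcal{H}$, with base point~$x$ and eigenfunction $\zeta\in W$. If $\xi\in T_i$ and $\eta\in T_j$ with $i\ne j$, then $(\xi-1)(\eta-1)$ vanishes on~$W$. Therefore
\begin{equation}
\zeta(\xi\eta x)-\zeta(\xi x)=\zeta(\eta x)-\zeta(x).
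\end{equation}
Suppose that both $\eta$ and $T_i$ move~$x$. Then the points $\zeta(\xi x)$, of which there are at least three, lie on the unit circle and also on a nonzero translate of it. This is impossible. So $H'$ contains all but one of the factors, and $v_{H'}$ lies in one~$W_i$. By Step~1, $r=1$ and $T$ is simple.

By Step~2, $H$ contains the centralizer of~$T$, which is normal and hence trivial. Every nontrivial normal subgroup of $\Gamma$ therefore contains~$T$. So the first paragraph of this step applies to every $H'\in\mathcal{H}$ with the same~$T$, and the dimension of the constituents gives the same~$m$. By Step~2, each $H'$ is the normalizer of a point stabilizer in a 2-transitive action of $T$ of degree~$m$. Fact~(b) completes the proof of Lemma~\ref{lem:classes}.

\subsection{Proof of Theorem~\ref{thm:symmetric}}
Return to Eq.~\eqref{eq:subgroups}. Choose $i$ with $n=n_i$ as large as possible, and let $W=W(H_i)$. Multiply the equation by the matrix of $\gamma$ on~$W$ and sum over~$\Gamma$. Since $W$ is irreducible and nontrivial, we get
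\begin{equation}
\sum_j\beta_j|H_j|\,\mat{P}_j=0,
\label{eq:projectors}
\end{equation}
where $\mat{P}_j$ projects onto the vectors of $W$ fixed by~$H_j$.

If $\mat{P}_j\ne0$, then $W$ occurs in the functions on $\Gamma/H_j$. Because $\sigma$ has the eigenvalue $\mathrm{e}^{2\pi\mathrm{i}/n}$ on~$W$, this forces $n$ to divide~$n_j$. So $n_j=n$ and $W\cong W(H_j)$. For $n=2$ the group $H_j$ is then the kernel of~$W$, and $j=i$. For $n\ge3$, Lemmas~\ref{lem:mobius} and~\ref{lem:classes} allow at most two such~$j$. Their projectors have rank one, and project onto different lines because the vectors $v_{H_j}$ have different stabilizers. In either case Eq.~\eqref{eq:projectors} is impossible, and Theorem~\ref{thm:symmetric} is proved.

\section{Examples}
\subsection{Cliques and rings}
For one edge and one triangle at each node, Eq.~\eqref{eq:sum} reads
\begin{equation}
z=\tfrac12\Bigl[1+\sqrt{u^2+4}+\sqrt{(u-1)^2+8}\Bigr].
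\end{equation}
The four branches at $u=0$ give $z=3,1,0,-2$, the poles of the solution in~\cite{Newman19}. Cliques and rings are determined by their spectra. Theorem~\ref{thm:symmetric} therefore shows that this network, and any other regular network of cliques and rings, is determined up to local isomorphism by its density among all regular networks of unweighted walk-regular motifs.

The theorem applies equally to a free product of finitely many nontrivial finite groups, generated by the union of symmetric generating sets of the factors. Within this class, the numbers of closed walks in the Cayley graph determine how many factors there are, their orders, and the spectra of their Cayley graphs.

\subsection{Fans and strips}
Let the \defn{fan} be a path of five nodes together with a sixth node joined to all of them. Let the \defn{strip} have nodes $1,\ldots,6$, joined when they differ by 1 or~2. Each is a chain of four triangles, and a twist at the hub and the middle node of the path turns the fan into the strip.

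The two motifs have different degree sequences and different spectra: $\Tr\mat{A}^4$ is 126 for the fan and 122 for the strip. At frequency~1 they give two unweighted 18-regular networks that are not locally isomorphic. By Theorem~\ref{thm:twist} these networks have exactly the same spectral density.

\section{Conclusions}
We have asked how much of the motif structure of a regular network survives in its spectral density. Twists of a motif leave no trace. Among networks with generic weights nothing else is lost, once the motifs are split at their cut nodes. Among networks of unweighted walk-regular motifs, the density carries precisely the spectra of the motifs and their frequencies.

These statements concern the exact limiting density, and no fixed number of moments can replace it. One ring of length~$\ell$ at each node, for instance, gives the same moments below order~$\ell$ as two single edges.

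Several cases remain open. We do not know whether Theorem~\ref{thm:symmetric} holds for vertex-transitive motifs with arbitrary positive weights, since Lemma~\ref{lem:mobius} uses integrality. Nor do we have a description of all coincidences among unweighted motifs without symmetry, where both twists and cospectrality play a part. Finally, when the numbers of motifs vary from node to node, as in Poisson edge--triangle networks, Eq.~\eqref{eq:sum} no longer holds and a different approach will be needed.

\end{document}
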